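\documentclass{amsart}
\usepackage{mathrsfs,amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Boundary behavior of the flow and density of the free Jacobi process with arbitrary ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the free Jacobi process associated with two projections whose ranks lie in $(0,1)$, at positive times. When one projection dominates the other, we show that the continuous spectrum is one interval and we determine its endpoints, its density and the edge exponents. For a single projection, we find the range of the inverse of the flow studied by Demni and Hamdi, prove that its Aleksandrov--Clark density is H\"older continuous, and establish an inclusion which they left open. For projections in arbitrary position, we obtain sharp bounds on the continuous spectrum. We also prove that the density, in the angular variable, is $1/3$-H\"older continuous and is analytic where it is positive. The exponent $1/3$ is optimal. Finally, after an explicit time depending only on the ranks, the density is supported on one interval and has square-root or inverse square-root edges.
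\end{abstract}

\maketitle

\section{Introduction}
Let $P,Q$ be projections in a finite von Neumann algebra and let $(Y_t)_{t\ge0}$ be a free unitary Brownian motion which is free from $\{P,Q\}$. The free Jacobi process $J_t=PY_tQY_t^\star P$ was introduced by Demni \cite{Dem}. When $P\le Q$, it describes the squared singular values of a large rectangular corner of a unitary Brownian motion. If both ranks equal $1/2$, its spectral distribution reduces to a free multiplicative convolution with the law of $Y_{2t}$, and has a density which is analytic where it is positive (\cite{DHH}, \cite{CK}, \cite{IU}, \cite{Zho}).

Much less is known for other ranks. For $P=Q$, Demni and Hmidi \cite{DHm} solved the characteristic equations of the spectral dynamics and obtained a flow $\psi_{\kappa,t}$, where $(1+\kappa)/2$ is the rank of $P$. Demni and Hamdi \cite{DH} proved that this flow maps a domain $\Lambda_{\kappa,t}$ conformally onto the unit disc, and that the Aleksandrov--Clark measure of its inverse at $1$ has a bounded density. They left open the boundary behavior of the inverse and suggested an inclusion for $\partial\Lambda_{\kappa,t}$. Hamdi then extended the flow to arbitrary pairs (\cite{Ham1}, \cite{Ham2}). According to \cite{Ham3}, the spectral distribution consists of at most two atoms and of a density which is bounded and continuous in the angular variable. That density is expressed through boundary values of a subordination function which are not determined. More recently, Demni and Hamdi derived a moment formula from the matrix model \cite{DH24} and, for $P=Q$, an expression of the moment generating function near the origin \cite{DH25}.

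In this paper, both ranks lie in $(0,1)$ and $t>0$. We first treat nested projections, that is, $P\le Q$ or $Q\le P$. In a suitable variable $w$, the flow is then $F(w)/w$, where $F$ is an entire function of order $1/2$ with negative zeros. Its argument is monotone on rays, and this identifies its domain of univalence. We deduce the support, the density and the edge exponents (Theorem \ref{T2}). For $P=Q$, we describe $\Lambda_{\kappa,t}$ exactly, replace the boundedness of the Aleksandrov--Clark density by H\"older continuity, and prove the inclusion suggested in \cite{DH} (Theorem \ref{T1}). The idea of describing such a domain by monotonicity along lines or rays goes back to Biane \cite{Bia} and to Belinschi and Bercovici \cite{BB}.

We then allow any initial position. Nested pairs turn out to be extremal, which gives sharp bounds on the continuous spectrum (Theorem \ref{T3}). Using these bounds and a Sturm comparison along characteristics, we prove that the cube of the angular density is Lipschitz and that the density is analytic where it is positive (Theorem \ref{T4}). Finally, the number of intervals on which the density is positive does not increase with time. After an explicit time there is only one, and we determine its edge exponents (Theorem \ref{T5}). The regularity and monotonicity statements are modeled on Biane's theorems for free convolution with a semicircle law \cite{Bia}. There, as for ranks $1/2$, the characteristics are straight lines, whereas here they are driven by a singular force.

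Section 2 fixes the notation and recalls the equations we need. Section 3 deals with the inverse of the flow for nested projections. In Section 4 we derive the density, the moments and the spectral bounds. Section 5 is concerned with boundary behavior for arbitrary pairs.

\section{Reminder and notations}
Let $\tau$ be the normalized trace and assume $0<\tau(P),\tau(Q)<1$. We write $\mathbb D$, $\mathbb T$ and $\mathbb C^\pm$ for the unit disc, the unit circle and the open upper and lower half-planes. Set
\[
a=|\tau(P)-\tau(Q)|,\qquad b=|\tau(P)+\tau(Q)-1|,\qquad c=a+b,\qquad m=1-c>0,
\]
and
\[
T=\frac1c\log\frac{1+c}{1-c},\qquad\text{with } T=2 \text{ if } c=0.
\]
Let $\nu_t$ be the spectral distribution of $U_t=(2P-1)Y_t(2Q-1)Y_t^\star$, viewed as a measure in the angle $\varphi\in\mathbb R/2\pi\mathbb Z$. It is even, because $2P-1$ conjugates $U_t$ to $U_t^\star$. The inequality $\tau(P_1\wedge P_2)\ge\tau(P_1)+\tau(P_2)-1$ for projections shows that
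\[
\sigma_t:=\nu_t-a\delta_\pi-b\delta_0
\]
is a positive measure. Its mass is $m$.

Put $h(z)=(1+z)/(1-z)$ and $H_t(z)=\int h(ze^{-i\varphi})\,d\nu_t(\varphi)$. We use the following identities from \cite[Propositions 2.3 and 4.1]{Ham1}, first proved for $P=Q$ in \cite{DHm} and \cite{DHH} respectively:
\begin{gather}
\partial_tH_t=-\frac z2\,\partial_z\left[H_t^2-(bh+a/h)^2\right],\qquad z\in\mathbb D,\label{pde}\\
\tau(J_t^n)=\frac{\tau(P)+\tau(Q)-1}2+\frac12\int\cos^{2n}(\varphi/2)\,d\nu_t(\varphi),\qquad n\ge1.\notag
\end{gather}
By the second one, the spectral distribution of $J_t$ with respect to $\tau$ is
\begin{equation}\label{law}
\big(1-\min\{\tau(P),\tau(Q)\}\big)\delta_0+\big(\tau(P)+\tau(Q)-1\big)_+\delta_1+\mu_t,
\end{equation}
where $\mu_t$ is the image of $\sigma_t/2$ under $\varphi\mapsto\cos^2(\varphi/2)$.

For $\theta\in\mathbb C^+$, define
\[
V(\theta)=b\cot\frac\theta2-a\tan\frac\theta2,\qquad
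\ell_t(\theta)=\int\cot\frac{\theta-\varphi}2\,d\sigma_t(\varphi),\qquad
G_t=V+\ell_t.
\]
Then $H_t(e^{i\theta})=iG_t(\theta)$, and \eqref{pde} reads
\begin{equation}\label{burgers}
\partial_tG_t+G_tG_t'=\Phi,\qquad \Phi:=VV'.
\end{equation}
Let $y=\Im\theta$. The kernel $K=\cot((\theta-\varphi)/2)$ satisfies
\[
-\Im K=\frac{\sinh y}{\cosh y-\cos(\Re\theta-\varphi)},\qquad |K'|=\frac{-\Im K}{\sinh y},\qquad \Re K'-\Im K\coth y=(\Im K)^2 .
\]
Write $v=-\Im G_t$. Integration and the Cauchy--Schwarz inequality give
\begin{gather}
\tanh\frac y2\le v\le|G_t|\le\coth\frac y2,\qquad |G_t'|\le\frac v{\sinh y},\qquad \Re G_t'+v\coth y\ge v^2,\label{kerG}\\
m\tanh\frac y2\le-\Im\ell_t\le v,\qquad |\ell_t'|\le\frac{-\Im\ell_t}{\sinh y}.\label{kerl}
\end{gather}

A \emph{characteristic} is a solution in $\mathbb C^+$ of $\dot\theta_s=G_s(\theta_s)$. In the variable $e^{i\theta}$, this is the radial L\"owner equation of \cite{DH} and \cite{Ham1}. By \eqref{kerG}, a characteristic can always be continued backward to time $0$. By \eqref{burgers}, it satisfies
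\begin{equation}\label{newton}
\ddot\theta_s=\Phi(\theta_s),
\end{equation}
so that the energy $E_s:=c^2+V^2-G_s^2$ is constant along it.

We shall also use the variable $x=\cos^2(\theta/2)$ and the Cauchy transform $g_t(x)=\int(x-\lambda)^{-1}d\mu_t(\lambda)$. Since $\sigma_t$ is even, $\ell_t(\theta)=-g_t(x)\sin\theta$. Viewing $E_t$ as a function of $x$, we get
\begin{equation}\label{pdeg}
E_t=c^2+4\left[x(x-1)g_t^2+(cx-a)g_t\right],\qquad \partial_tg_t=\tfrac14\partial_xE_t .
\end{equation}
Along a characteristic of energy $E$ we have $0\neq\dot x^2=Ex(x-1)+b^2x+a^2(1-x)$, and
\begin{equation}\label{xchar}
\dot x=2x(1-x)g_s(x)+a-cx,\qquad \ddot x=E\Big(x-\frac12\Big)+\frac{b^2-a^2}2 .
\end{equation}

Finally, suppose that $P=Q$ and put $\kappa=2\tau(P)-1$, so that $a=0$ and $b=|\kappa|$. By \cite[Propositions 1 and 2]{DH}, the flow $\psi_{\kappa,t}:e^{i\theta_0}\mapsto e^{i\theta_t}$ is a conformal map from a domain $\Lambda_{\kappa,t}\subset\mathbb D$ onto $\mathbb D$, and
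\begin{equation}\label{DHeq}
(1-\kappa^2)\,(h\circ\psi_{\kappa,t}^{-1})^2=H_t^2-\kappa^2h^2=E_t-\kappa^2 .
\end{equation}
The Aleksandrov--Clark measure of $\psi_{\kappa,t}^{-1}$ at $1$ is the measure whose Herglotz transform is $h\circ\psi_{\kappa,t}^{-1}$.

\section{Inverse of the flow: range, boundary values and Aleksandrov--Clark measure}
In this section $P$ and $Q$ are nested and $t>0$ is fixed. Then $U_0=1-2|P-Q|$, so $\mu_0=(m/2)\delta_1$. Set $\gamma=m(m+2b)=(1-a)^2-b^2\in(0,1]$ and introduce the entire functions
\[
S(w)=\frac{\sinh(t\sqrt{1+w}/2)}{\sqrt{1+w}},\qquad f(w)=\cosh\frac{t\sqrt{1+w}}2-S(w),\qquad F=(w+\gamma)f^2+2awfS,
\]
together with
\[
X(w)=\frac{F(w)}w,\qquad N(w)=\frac{wS(w)}{f(w)} .
\]
The characteristics were integrated in other forms in \cite{DHm}, \cite{Ham1} and \cite{DH25}. We need the following factored form.

\begin{lem}\label{L1}
For small $w\ne0$,
\begin{equation}\label{local}
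E_t(X(w))=1+w,\qquad \int\frac{1-\lambda}{X(w)-\lambda}\,d\mu_t(\lambda)=\frac{N(w)}2 .
\end{equation}
\end{lem}
\begin{proof}
Consider the characteristic starting at $x_0=1+\gamma/w$. For small $w$, it exists up to time $t$ by \eqref{kerG}. Since $g_0(x)=m/(2(x-1))$, its energy is $1+w$ and $\dot x_0=a-x_0$.

Let $f_s,S_s$ be the above functions at time $s$, and put $e_s=x_0f_s+2aS_s$. Both $f_s$ and $e_s$ solve $4\ddot u=(1+w)u$. Hence the following quantities are constant, and we evaluate them at $s=0$:
\[
f_s\dot e_s-\dot f_se_s=a,\qquad 2\dot f_s\dot e_s-\frac{1+w}2f_se_s=-a-\frac{w+\gamma}2=\frac{b^2-a^2-1-w}2 .
\]
The second identity says that $f_se_s$ solves the second equation in \eqref{xchar}. It has the right initial data, so $x_s=f_se_s$ and $x_t=X(w)$. The first identity and $2\dot f_s=wS_s-f_s$ give $\dot x_t=x_t(N-1)+a$. Comparing with \eqref{xchar}, we find $m/2-(x_t-1)g_t(x_t)=N/2$, which is the second formula in \eqref{local}.
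\end{proof}

\begin{lem}\label{L2}
The function $N$ maps $\mathbb C^+$ into itself and increases from $0$ to $\infty$ on $[0,\infty)$. Moreover,
\begin{equation}\label{prod}
F(w)=\gamma e^{-t}\prod_{j\ge1}\Big(1+\frac w{r_j}\Big),\qquad 0<r_1\le r_2\le\cdots,\qquad\sum_j\frac1{r_j}<\infty,
\end{equation}
with infinitely many factors. The multiplicity $d$ of the zero $-r_1$ is
\[
d=\begin{cases}1&\text{if } a>0 \text{ or } t<T,\\ 3&\text{if } a=0 \text{ and } t=T,\\ 2&\text{if } a=0 \text{ and } t>T,\end{cases}
\]
and $f(-r_1)=0$ if and only if $d\ge2$.
\end{lem}
\begin{proof}
The identity
\begin{equation}\label{pyth}
f^2+2fS-wS^2=1
\end{equation}
shows that $f$ and $S$ have no common zero. The partial fraction expansion of $\coth$ gives
\[
R(w):=\frac{f(w)}{S(w)}=\coth\frac t2-1+\frac4t\sum_{k\ge1}\frac{\beta_k-1}{\beta_k}\,\frac w{w+\beta_k},\qquad \beta_k=1+\frac{4\pi^2k^2}{t^2}.
\]
Thus $R$ maps $\mathbb C^+$ into $\mathbb C^+$, and $1/N=R/w$ maps $\mathbb C^+$ into $\mathbb C^-$. In particular, $N'>0$ on the real line away from the poles of $N$, which are simple and have negative residues. Also $R>0$ on $[0,\infty)$ and $R(w)\sim\sqrt w$ at $+\infty$. This proves the claims on $N$. It also shows that the zeros of $f$ are simple, negative and infinite in number. The largest one, say $-r$, lies in $(-\beta_1,0)$.

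If $a=0$, then $F=(w+\gamma)f^2$ and $\gamma=1-b^2$. The function $R$ increases on $(-\beta_1,\infty)$, and $R(-\gamma)=b\coth(tb/2)-1$ has the sign of $T-t$ (for $b=0$, read $2/t-1$). Hence $r-\gamma$ has the sign of $T-t$, which gives the claims on $d$.

If $a>0$, write $F=f\tilde f$ with
\[
\tilde f=(w+\gamma)f+2awS=(w+\gamma)S\left[R+\frac{2aw}{w+\gamma}\right].
\]
The bracket maps $\mathbb C^+$ into itself, so $\tilde f$ has only real zeros. Now $\tilde f>0$ on $[0,\infty)$, while $\tilde f=2awS<0$ at $w=-\min(r,\gamma)$. The largest zero of $\tilde f$ therefore lies in $(-\min(r,\gamma),0)$. It is simple, because the bracket has positive derivative there. Thus $d=1$ and $f(-r_1)\neq0$.

In both cases $F$ has order $1/2$ and $F(0)=\gamma e^{-t}$, so \eqref{prod} is Hadamard's factorization.
\end{proof}

By \eqref{prod},
\begin{equation}\label{logder}
\frac{wX'(w)}{X(w)}=\sum_j\frac w{w+r_j}-1,
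\end{equation}
and this function has positive derivative between its poles. Let $w_+$ be its unique positive zero. If $d=1$, let $w_-$ be its unique zero in $(-r_2,-r_1)$. These critical points of $X$ are nondegenerate. If $d\ge2$, put $w_-=-r_1$. Set
\begin{equation}\label{edges}
x_+=X(w_+)=\min_{w>0}X(w),\qquad x_-=X(w_-)=\max_{-r_2\le w\le-r_1}X(w).
\end{equation}
Then $x_->0$ if $d=1$, and $x_-=0$ otherwise. Next, \eqref{pyth} yields
\[
w(X-1)=f^2\,(N-m)(N-m-2b).
\]
Let $w_1>0$ solve $N(w_1)=m$. It is the smallest positive solution of $X=1$. If $b>0$, then $x_+<1$ and $w_1<w_+$. If $b=0$, then $x_+=1$ and $w_1=w_+$.

\begin{pro}\label{P1}
For $w\in\mathbb C^+$, let $A(w)=\sum_j\arg(1+w/r_j)-\arg w$, with all arguments in $(0,\pi)$. The set $\Gamma=\{A=0\}$ is an analytic arc from $w_+$ to $w_-$ which meets each ray from $0$ in $\mathbb C^+$ exactly once. Let $\Omega$ be the Jordan domain enclosed by $\Gamma$, its mirror image and $w_\pm$. Then $X$ maps $\Omega$ conformally onto $(\mathbb C\cup\{\infty\})\setminus[x_-,x_+]$. It maps $\Gamma$ bijectively onto $(x_-,x_+)$, and $X'\ne0$ on $\Gamma$.
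\end{pro}
\begin{proof}
The function $A$ is a continuous argument of $X$, and $A>-\pi$. On the ray $w=re^{i\phi}$, each term $\arg(1+w/r_j)$ increases from $0$ to $\phi$, with positive derivative in $r$. So $A$ increases from $-\phi$ to $+\infty$ and vanishes at a single radius $r(\phi)$. This radius is analytic in $\phi$, and $X'\neq0$ on $\Gamma$.

On $(0,\infty)$, and on $(-r_2,-r_1)$ when $d=1$, the boundary value of $A$ is $0$. Just above a noncritical point of these intervals, $A$ therefore has the sign of $X'/X$. By \eqref{logder}, this sign changes from negative to positive as $|w|$ increases through $w_+$, respectively $|w_-|$. If $d\ge2$, the boundary value of $A$ is $-\pi$ on $(-r_1,0)$ and is at least $\pi$ just to the left of $-r_1$. In all cases, monotonicity on rays gives $r(0+)=w_+$ and $r(\pi-)=|w_-|$.

Let $\Omega^+=\Omega\cap\mathbb C^+=\{A<0\}$. Then $X$ maps $\Omega^+$ into $\mathbb C^-$ and $\partial\Omega^+$ into $\mathbb R\cup\{\infty\}$, so $X:\Omega^+\to\mathbb C^-$ is proper. Large values are taken only near the simple pole $0$, so its degree is one. By Carath\'eodory's theorem, $X$ is a homeomorphism between the closures in the Riemann sphere. It sends $(0,w_+]$ onto $[x_+,\infty)$ and $[w_-,0)$ onto $(-\infty,x_-]$, and hence $\Gamma$ onto $(x_-,x_+)$. We conclude by reflection.
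\end{proof}

Denote by $\omega$ the inverse of $X|_\Omega$. On $[x_-,x_+]$, we let $\omega$ take its boundary values from $\mathbb C^-$. We can now sharpen the results of \cite{DH}. As in that paper, put $\xi_{2t}(u)=e^{tu}(u-1)/(u+1)$.

\begin{thm}\label{T1}
Let $P=Q$, $\kappa\in(-1,1)$ and $t>0$. Put $\chi(z)=4(1-\kappa^2)z/(1-z)^2$.
\begin{enumerate}
\item We have $\chi(\psi_{\kappa,t}^{-1}(z))=\omega\big((1+z)^2/(4z)\big)$ and
\[
\Lambda_{\kappa,t}=\{z\in\mathbb D:\ \chi(z)\in\Omega\setminus[w_1,w_+]\}.
\]
\item The map $\psi_{\kappa,t}^{-1}$ extends continuously to $\overline{\mathbb D}$. It identifies $e^{i\theta}$ with $e^{-i\theta}$ when $\cos^2(\theta/2)\ge x_+$, and no other points. Thus $\Lambda_{\kappa,t}$ is a Jordan domain if and only if $\kappa=0$.
\item The Aleksandrov--Clark measure of $\psi_{\kappa,t}^{-1}$ at $1$ is
\[
\Re\sqrt{1+\frac{\omega(\cos^2(\theta/2))}{1-\kappa^2}}\ \frac{d\theta}{2\pi}.
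\]
This density and $\psi_{\kappa,t}^{-1}$ are $1/2$-H\"older continuous if $t\ne T$, and $1/3$-H\"older continuous if $t=T$.
\item On $\overline{\Lambda_{\kappa,t}}$ we have $\big|\xi_{2t}\big(\sqrt{\kappa^2+(1-\kappa^2)h(z)^2}\big)\big|\le1$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) Here $\gamma=1-\kappa^2$, and $\chi=\gamma(h^2-1)$ maps $\mathbb D$ conformally onto $\mathbb C\setminus(-\infty,-\gamma]$. The map $x(z)=(1+z)^2/(4z)$ sends $\mathbb D$ conformally onto the complement of $[0,1]$ in the sphere. By \eqref{DHeq}, Lemma \ref{L1} and analytic continuation, $\chi\circ\psi_{\kappa,t}^{-1}=\omega\circ x$. The range of this map is $\Omega\setminus([w_-,-r_1]\cup[w_1,w_+])$. The first segment lies in $(-\infty,-\gamma]$ if $t<T$, and is a point of $\partial\Omega$ otherwise, so it may be omitted.

(2) The maps $x$, $\omega$ and $\chi^{-1}$ extend to homeomorphisms on the closures of $\mathbb D\cap\mathbb C^+$, $\mathbb C^-$ and $\mathbb C^+$ respectively. So $\psi_{\kappa,t}^{-1}$ is a continuous injection of the closed upper half-disc into itself, and it commutes with conjugation. For $0<\theta<\pi$, the point $\psi_{\kappa,t}^{-1}(e^{i\theta})$ is real exactly when $\omega(\cos^2(\theta/2))\in[-\gamma,\infty)$, that is, when $\cos^2(\theta/2)\ge x_+$. Such a $\theta$ exists if and only if $\kappa\ne0$.

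(3) The function $L=h\circ\psi_{\kappa,t}^{-1}$ is continuous on $\overline{\mathbb D}$, because $\Omega$ is bounded. It satisfies $L^2=1+(\omega\circ x)/\gamma$, which gives the density. It also satisfies
\[
X(\gamma(L(z)^2-1))=x(z).
\]
Fix $z_0\in\mathbb T$. Let $d_1$ be the local degree of $x$ at $z_0$, and $d_2$ that of $u\mapsto X(\gamma(u^2-1))$ at $L(z_0)$. In suitable holomorphic coordinates, $L$ is the power map with exponent $d_1/d_2$. There are three cases.
\begin{itemize}
\item If $z_0\ne\pm1$, then $d_1=1$ and $L(z_0)\ne0$. Here $d_2=2$ if $x(z_0)\in\{x_-,x_+\}$, and $d_2=1$ otherwise.
\item If $z_0=1$, then $d_1=2$ and $d_2\le2$.
\item If $z_0=-1$, then $d_1=2$, and $L(-1)=0$ exactly when $t\le T$. By Lemma \ref{L2}, $d_2=6$ if $t=T$, and $d_2=2$ otherwise.
\end{itemize}
The H\"older bounds follow for $L$, and hence for $\psi_{\kappa,t}^{-1}=(L-1)/(L+1)$.

(4) For $w\in\Omega^+$, put $\xi=\xi_{2t}(\sqrt{1+w})$. A direct computation gives
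\[
\frac{(1+\xi)^2}{4\xi}=\frac{(1+w)f(w)^2}w=\frac{w+1}{w+\gamma}\,X(w).
\]
This number has argument $A(w)-\arg(w+\gamma)+\arg(w+1)$. The argument is negative since $\gamma\le1$. It exceeds $-\pi$ since $\arg(w+\gamma)$ is one of the terms of $A$. The number is therefore not real, and so $|\xi|\ne1$. As $\Omega^+$ is connected and $\xi\to0$ when $w\to0$, we get $|\xi|<1$ on $\Omega^+$. Since $1+\chi=\kappa^2+\gamma h^2$, the claim follows by symmetry and continuity.
\end{proof}

\begin{rem}
Part (4) is the inclusion suggested in the last section of \cite{DH}. Part (2) shows that $\Lambda_{\kappa,t}$ has a real slit when $\kappa\ne0$. The injectivity on $\overline{\mathbb D}$ stated in the arXiv version of \cite[Proposition 2.1]{Ham2} therefore fails in this case. We use none of the boundary results of \cite{Ham1}, \cite{Ham2} or \cite{Ham3}.
\end{rem}

\section{Consequences}
Together with \eqref{law}, the next theorem gives the spectral distribution of $J_t$ for nested projections.

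\begin{thm}\label{T2}
Let $P,Q$ be nested and $t>0$. Then $\mu_t$ is absolutely continuous, and its support is the interval $[x_-,x_+]$ defined by \eqref{edges}. Its density is positive and analytic on $(x_-,x_+)$, where
\[
p_t(X(w))=\frac{\Im N(w)}{2\pi(1-X(w))},\qquad w\in\Gamma .
\]
At the edges, $p_t(x)\sim C_\pm|x-x_\pm|^{\alpha_\pm}$ with $C_\pm>0$ and
\[
\alpha_+=\begin{cases}1/2&\text{if } b>0,\\-1/2&\text{if } b=0,\end{cases}\qquad
\alpha_-=\begin{cases}1/2&\text{if } a>0\text{ or }t<T,\\-1/3&\text{if } a=0\text{ and }t=T,\\-1/2&\text{if } a=0\text{ and }t>T.\end{cases}
\]
\end{thm}
\begin{proof}
By Lemma \ref{L1} and analytic continuation, $N\circ\omega/2$ is the Cauchy transform of $(1-\lambda)\,d\mu_t(\lambda)$. Letting $x\downarrow1$ gives $\mu_t([0,1))=N(w_1)/2=m/2$, so there is no atom at $1$.

By Lemma \ref{L2}, $N$ is holomorphic near $\overline\Omega$, apart from a simple pole at $w_-$ when $d\ge2$. In that case $N(\omega(x))=O(|x|^{-1/d})$ at $0$, so there is no atom at $0$ either. Stieltjes inversion now gives absolute continuity and the formula for $p_t$. Positivity and analyticity hold because $\Im N>0$ and $X'\ne0$ on $\Gamma$.

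At $w_+$, and at $w_-$ when $d=1$, the critical point is nondegenerate and $N'>0$. Thus $\omega(x)-w_\pm\sim iC|x-x_\pm|^{1/2}$ inside the support, with $C>0$. This gives the exponent $1/2$, or $-1/2$ when $x_+=1$. If $d\ge2$, then $X<0$ to the right of $w_-$ and $X$ maps $\Omega^+$ bijectively onto $\mathbb C^-$. Hence $\omega(x)-w_-\sim Ce^{i\pi/d}x^{1/d}$ as $x\downarrow0$. The negative residue of $N$ at $w_-$ then gives $\alpha_-=-1/d$.
\end{proof}

\begin{cor}
For nested projections, $t>0$ and $n\ge1$,
\[
\tau(J_t^n)=\min\{\tau(P),\tau(Q)\}-\frac12\sum_{k=1}^n\frac1{k!}\,\big(N'F^k\big)^{(k-1)}(0).
\]
\end{cor}
\begin{proof}
Since $\omega=F(\omega)/x$, Lagrange inversion in \eqref{local} shows that the $k$-th summand equals $2\int\lambda^{k-1}(1-\lambda)\,d\mu_t$. Sum over $k$ and use \eqref{law}.
\end{proof}

Write $x_+(t;a,b)$ for the right edge in \eqref{edges}. It controls the spectrum for every initial position.

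\begin{thm}\label{T3}
For arbitrary $P,Q$ with ranks in $(0,1)$ and for $t\ge t_0>0$,
\[
\supp\mu_t\subset\big[\,1-x_+(t_0;b,a),\ x_+(t_0;a,b)\,\big].
\]
For $t=t_0$, each endpoint is attained by some pair with the same ranks as $P,Q$.
\end{thm}
\begin{proof}
Let $M_n(s)$ be the moments of $\mu_{t-t_0+s}$, and let $\bar M_n(s)$ be the moments at time $s$ for a nested pair with the same ranks. Then $M_0=\bar M_0=m/2$. Expanding \eqref{pdeg} at infinity shows that both sequences solve
\[
\frac1n\dot M_n+M_n=aM_{n-1}+\sum_{i=0}^{n-1}M_iM_{n-1-i}-\sum_{i=1}^{n-1}M_iM_{n-i},\qquad n\ge1 .
\]
With $D_n=\bar M_n-M_n$ and $B_n=\bar M_n+M_n$, we obtain
\[
\frac1n\dot D_n+D_n=aD_{n-1}+\sum_{i=1}^{n-1}D_i\,(B_{n-1-i}-B_{n-i}).
\]
The sequence $(B_n)$ is nonincreasing, and $D_n(0)\ge0$ since $\bar M_n(0)=m/2$. By induction, $D_n(s)\ge0$ for all $n$ and $s$. Taking $n$-th roots in $M_n(t_0)\le\bar M_n(t_0)$ gives the upper bound, which nested pairs attain. Replacing $Q$ by $1-Q$ exchanges $a$ with $b$ and reflects $\mu_t$ by $x\mapsto1-x$. This gives the lower bound and its sharpness.
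\end{proof}

\section{Boundary behavior for arbitrary projections}
From now on, the position of $P$ and $Q$ is arbitrary. Let $\Pi$ be the set of poles of $V$. We saw that $x_+(t;a,b)<1$ when $b>0$. By Theorem \ref{T3}, the support of $\sigma_t$ therefore stays at a positive distance from $\Pi$, uniformly for $t$ bounded away from $0$.

We shall use the following notation. Given a time $s_1$, let $\Psi_s(\zeta)$ be the solution of \eqref{newton} with position $\zeta$ and velocity $G_{s_1}(\zeta)$ at time $s_1$. It is holomorphic in $\zeta$ where it is defined. As long as it stays in $\mathbb C^+$, it is a characteristic, and then
\begin{equation}\label{Psi}
G_s(\Psi_s(\zeta))=\dot\Psi_s(\zeta).
\end{equation}

\begin{thm}\label{T4}
Let $P,Q$ have ranks in $(0,1)$ and let $t\ge t_0>0$. Then $d\sigma_t=\rho_t(\theta)\,d\theta/2\pi$, where $\rho_t^3$ is bounded and Lipschitz. The function $\ell_t$ extends to a $1/3$-H\"older function on $\{0\le\Im\theta\le1\}$. The constants depend only on $t_0$ and the ranks. Moreover, $\rho_t$ is real analytic on $\{\rho_t>0\}$.
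\end{thm}

The density of $\mu_t$ is then $p_t(\cos^2(\theta/2))=\rho_t(\theta)/(\pi\sin\theta)$ for $0<\theta<\pi$. For $P=Q$ of any rank, Theorem \ref{T2} gives $\rho_T(\theta)\sim C|\theta-\pi|^{1/3}$. So the exponent $1/3$ cannot be improved.

\begin{proof}
Below, $C$ denotes positive constants depending only on $t_0,a,b$.

\emph{Step 1: localization.} Choose $\delta\in(0,1)$ such that $\dist(\supp\sigma_s,\Pi)\ge4\delta$ for $s\ge t_0/2$, with distances to $\Pi$ taken to be infinite if $\Pi$ is empty. For these $s$, the functions $\ell_s$ and $\ell_s'$ are uniformly bounded on $\{\dist(\cdot,\Pi)\le3\delta\}$. So $G_s$ is uniformly bounded on $\{\delta\le\dist(\cdot,\Pi)\le3\delta\}$. Hence there is $\varepsilon\in(0,t_0/2]$, depending only on $t_0,a,b$, such that a characteristic with $\dist(\theta_t,\Pi)\ge2\delta$ satisfies $\dist(\theta_s,\Pi)\ge\delta$ on $[s_1,t]$, where $s_1=t-\varepsilon$.

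Fix such a characteristic with $\Im\theta_t\le1$, and write $y_s=\Im\theta_s$ and $v_s=-\dot y_s$. The function $\Phi$ is real on the real axis. It is bounded on $\{\dist(\cdot,\Pi)\ge\delta/2\}$, together with its first three derivatives. Taylor's formula at $\Re\theta_s$ for $y_s\le\delta/2$, and boundedness otherwise, give with \eqref{kerG}
\begin{equation}\label{force}
\begin{gathered}
|\Im\Phi(\theta_s)|\le C\min(y_s,1)\le Cv_s,\\
|\Re\Phi'(\theta_s)-\coth y_s\,\Im\Phi(\theta_s)|\le C\min(y_s,1)^2\le Cv_s^2 .
\end{gathered}
\end{equation}
Since $\dot v_s=-\Im\Phi(\theta_s)$, we get $v_t/C\le v_s\le Cv_t$ on $[s_1,t]$, and so $y_{s_1}\ge v_t/C$. The bound $v_{s_1}\le\coth(y_{s_1}/2)$ then forces $v_t\le C$.

\emph{Step 2: a Wronskian inequality.} Let
\[
j_s=\Psi_s'(\theta_{s_1})=\exp\int_{s_1}^sG_r'(\theta_r)\,dr .
\]
Then $\dot j=G'j$ and $\ddot j=\Phi'j$, all functions being evaluated along the characteristic. Consequently,
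\[
\partial_s^2|j|=\big(\Re\Phi'+(\Im G')^2\big)|j|,\qquad \partial_s^2\sinh y=\big(v^2+\coth y\,\Im\Phi\big)\sinh y .
\]
By \eqref{kerG}, the Wronskian of these two functions satisfies
\[
W:=\sinh y\,\partial_s|j|-|j|\,\partial_s\sinh y=|j|\sinh y\,(\Re G'+v\coth y)\ge|j|\,v^2\sinh y .
\]
By \eqref{force},
\[
\dot W=|j|\sinh y\left[(\Im G')^2-v^2+\Re\Phi'-\coth y\,\Im\Phi\right]\ge-CW .
\]
Therefore $W_t\ge W_{s_1}/C\ge v_t^3/C$. On the other hand, \eqref{kerG} gives $W_t\le(1+\cosh1)|j_t|v_t$. Hence
\begin{equation}\label{jac}
|j_t|\ge v_t^2/C .
\end{equation}

\emph{Step 3: the H\"older bounds.} We have $j_{s_1}=1$ and $|\dot j_{s_1}|\le v_{s_1}/\sinh y_{s_1}\le C$. The linear equation for $j$ gives $|\dot j_t|\le C$, and \eqref{jac} yields $|G_t'(\theta_t)|\le C/v_t^2$. Recall that $|V'(\theta_t)|\le C$, that $|\Im\ell_t(\theta_t)|\le v_t\le C$, and that $\ell_t,\ell_t'$ are bounded near $\Pi$. We conclude that
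\begin{equation}\label{key}
|\ell_t'|\,(\Im\ell_t)^2\le C\qquad\text{on }\{0<\Im\theta\le1\}.
\end{equation}
So $(\Im\ell_t)^3$ is Lipschitz and bounded on this strip. As $-\Im\ell_t$ is the Poisson integral of $\sigma_t$, the claim on $\rho_t^3$ follows. Combining \eqref{key} with \eqref{kerl} gives $|\ell_t'(\theta)|\le C(\Im\theta)^{-2/3}$. Integration along vertical and horizontal segments then shows that $\ell_t$ is $1/3$-H\"older.

\emph{Step 4: analyticity.} Suppose that $\rho_t(\theta_*)>0$, so that $\dist(\theta_*,\Pi)\ge4\delta$. Let $\theta_t\to\theta_*$ in $\mathbb C^+$. The terminal data $(\theta_t,G_t(\theta_t))$ converge, so the characteristics converge on $[s_1,t]$ to a solution of \eqref{newton} which avoids $\Pi$. Its initial point $\zeta_*$ satisfies $\Im\zeta_*\ge\rho_t(\theta_*)/C>0$. Thus $\Psi_t$ and $\dot\Psi_t$ are holomorphic near $\zeta_*$, and $\Psi_t'(\zeta_*)\ne0$ by \eqref{jac}. By \eqref{Psi}, the function $\dot\Psi_t\circ\Psi_t^{-1}$ continues $G_t$ holomorphically across $\theta_*$.
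\end{proof}

We next follow a zero of the density backward in time.

\begin{lem}\label{L3}
Let $t>0$, $\theta_*\in(0,\pi)$ and $\rho_t(\theta_*)=0$. Let $\vartheta$ be the real solution of \eqref{newton} with $\vartheta_t=\theta_*$ and $\dot\vartheta_t=G_t(\theta_*)$. Let $(s_0,t]$ be the largest subinterval of $(0,t]$ on which it exists and stays in $(0,\pi)$.
\begin{enumerate}
\item On $(s_0,t]$, we have $\rho_s(\vartheta_s)=0$, and $I:=\int_0^{\vartheta_s}\rho_s(\theta)\,d\theta$ does not depend on $s$.
\item If $s_0>0$, then along some sequence $s\downarrow s_0$, either $\vartheta_s\to0$ and $I=0$, or $\vartheta_s\to\pi$ and $I=\pi m$.
\item We have $t-s_0\le T$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Consider the characteristics with $\theta_t=\theta_*+i\eta$ and let $\eta\downarrow0$. Together with their velocities, they converge to $\vartheta$ locally uniformly on $(s_0,t]$. By Theorem \ref{T4}, $G_s(\vartheta_s)=\dot\vartheta_s$ is real, so $\rho_s(\vartheta_s)=0$.

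Let $\mathcal L_s$ be the primitive of $\ell_s$ such that $\mathcal L_s(\theta)+im\theta\to0$ as $\Im\theta\to\infty$. It is real on the imaginary axis, so $\Im\mathcal L_s(\theta)=-\int_0^\theta\rho_s$ for real $\theta$. By \eqref{burgers}, $\partial_s\mathcal L_s+\ell_s^2/2+V\ell_s$ does not depend on $\theta$. Its limit at $i\infty$ is the real number $-m^2/2-mc$. Hence
\[
\frac d{ds}\Im\mathcal L_s(\theta_s)=\frac12\Im\big[\ell_s(\theta_s)^2\big],
\]
which tends to $0$ locally uniformly as $\eta\downarrow0$. This proves that $I$ is constant.

(2) Since $\dot\vartheta^2-V(\vartheta)^2$ is constant, a solution staying in a compact subset of $(0,\pi)$ could be continued past $s_0$. So $\vartheta_s$ accumulates at $0$ or $\pi$. The value of $I$ follows because $\rho_s$ is uniformly bounded for $s\ge s_0$ and $\int_0^\pi\rho_s=\pi m$.

(3) Keep the notation $y_s=\Im\theta_s$ and $v_s=-\dot y_s$. The positive decreasing function $y_s/v_t$ solves $\ddot u=(\Im\Phi(\theta_s)/y_s)u$. At time $t$, its derivative is $-1$ and its value is bounded, by \eqref{kerG}. Along a sequence $\eta\downarrow0$, it therefore converges locally in $C^1$ to a nonincreasing solution $Z$ of
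\begin{equation}\label{Z}
\ddot Z_s=\Phi'(\vartheta_s)Z_s,\qquad Z_t\ge0,\qquad\dot Z_t=-1 .
\end{equation}
In particular $Z>0$ on $(s_0,t)$. On this interval, \eqref{kerl} gives
\[
q_s:=V'(\vartheta_s)-\frac{\dot Z_s}{Z_s}=\lim\frac{-\Im\ell_s(\theta_s)}{y_s}\ge\frac m2 .
\]
Write $\ell=\ell_s(\vartheta_s)=\dot\vartheta_s-V(\vartheta_s)$. From \eqref{Z} we get $\dot q=q^2-2V'q+V''\ell$, that is,
\begin{equation}\label{ric}
\dot q=q^2+cq+\frac{b\cos(\vartheta/2)}{2\sin^3(\vartheta/2)}(q\sin\vartheta+\ell)+\frac{a\sin(\vartheta/2)}{2\cos^3(\vartheta/2)}(q\sin\vartheta-\ell).
\end{equation}
We claim that the last two terms are nonnegative. If $\theta\in\mathbb C^+$ and $0<\Re\theta<\pi$, then $x=\cos^2(\theta/2)\in\mathbb C^-$. So the functions
\[
\ell_s(\theta)\tan\frac\theta2=m-2\int\frac{1-\lambda}{x-\lambda}\,d\mu_s(\lambda),\qquad
\ell_s(\theta)\cot\frac\theta2=-m-2\int\frac{\lambda}{x-\lambda}\,d\mu_s(\lambda)
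\]
have nonpositive imaginary parts. Evaluate these imaginary parts at $\theta_s$, divide by $y_s$ and pass to the limit. This gives $\ell\le q\sin\vartheta$ and $-\ell\le q\sin\vartheta$, as claimed. Thus $\dot q\ge q^2+cq$, and
\[
t-s_0\le\int_{m/2}^\infty\frac{dq}{q^2+cq}=T .\qedhere
\]
\end{proof}

\begin{thm}\label{T5}
Let $P,Q$ have ranks in $(0,1)$. The number of connected components of $\{x\in(0,1):p_t(x)>0\}$, possibly infinite, is nonincreasing in $t>0$. For $t>T$, this set is one interval $(\lambda_-,\lambda_+)$, and there are $C_\pm>0$ such that, inside the interval:
\begin{itemize}
\item if $b>0$, then $\lambda_+<1$ and $p_t(x)\sim C_+(\lambda_+-x)^{1/2}$ at $\lambda_+$;
\item if $b=0$, then $\lambda_+=1$ and $p_t(x)\sim C_+(1-x)^{-1/2}$ at $1$;
\item if $a>0$, then $\lambda_->0$ and $p_t(x)\sim C_-(x-\lambda_-)^{1/2}$ at $\lambda_-$;
\item if $a=0$, then $\lambda_-=0$ and $p_t(x)\sim C_-x^{-1/2}$ at $0$.
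\end{itemize}
\end{thm}
\begin{proof}
Suppose that $\{\rho_t>0\}\cap(0,\pi)$ has at least $n\ge2$ components. They are separated by $n-1$ zeros whose integrals $I$ are distinct and lie in $(0,\pi m)$. By Lemma \ref{L3}(2), $s_0=0$ for each of them. By Lemma \ref{L3}(1), every $\rho_s$ with $0<s<t$ has zeros with the same integrals, and so its positivity set has at least $n$ components. By Lemma \ref{L3}(3), $t\le T$. This proves the first two assertions.

Let $t>T$. Replacing $Q$ by $1-Q$ exchanges the two edges, so we only treat $\lambda_+$.

Assume first that $b=0$, and suppose that $\rho_t(0)=0$. By symmetry $G_t(0)=\Phi(0)=0$, so the corresponding solution of \eqref{newton} is $\vartheta\equiv0$. The construction of $q$ in Lemma \ref{L3} applies on all of $(0,t)$. Since $V'(0)=-a/2$ and $V''(0)=0$, it gives $\dot q=q^2+cq$ with $q\ge m/2$. This forces $t\le T$, a contradiction. Hence $\rho_t(0)>0$, which is the claim.

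Assume now that $b>0$. Then $\lambda_+<1$ by Theorem \ref{T3}. Apply Lemma \ref{L3} to the point $\theta_*\in(0,\pi)$ with $\cos^2(\theta_*/2)=\lambda_+$. Here $I=0$ and $s_0\ge t-T>0$, so $\vartheta_s$ accumulates at $0$ as $s\downarrow s_0$. By Theorem \ref{T3}, we can choose $s_1\in(s_0,t)$ such that $\zeta_*:=\vartheta_{s_1}\notin\supp\sigma_{s_1}$. Then $G_{s_1}$ and the maps $\Psi_s$, $s_1\le s\le t$, are holomorphic near $\zeta_*$ and real on the real axis, with $\Psi_s(\zeta_*)=\vartheta_s$. Put
\[
j_s=\Psi_s'(\zeta_*),\qquad k_s=\Psi_s''(\zeta_*).
\]
The functions $j$ and $Z/Z_{s_1}$ solve the same linear equation, with value $1$ and derivative $G_{s_1}'(\zeta_*)$ at $s_1$. So $j>0$ on $[s_1,t)$. For $s<t$, all the maps $\Psi_r$ with $s_1\le r\le s$ therefore send a small upper half-disc centered at $\zeta_*$ into $\mathbb C^+$. By \eqref{Psi}, $G_s$ is holomorphic near $\vartheta_s$ and real on the real axis there, and
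\begin{equation}\label{ders}
G_s'(\vartheta_s)=\frac{\dot j_s}{j_s},\qquad G_s''(\vartheta_s)=\frac{j_s\dot k_s-\dot j_sk_s}{j_s^3}.
\end{equation}

As $\theta\to\theta_*$ in $\mathbb C^+$, the characteristic ending at $\theta$ at time $t$ passes at time $s_1$ through a point $\zeta$ which tends to $\zeta_*$. Moreover,
\begin{equation}\label{param}
\theta=\Psi_t(\zeta),\qquad G_t(\theta)=\dot\Psi_t(\zeta).
\end{equation}
If $j_t\ne0$, then $G_t$ would be real on both sides of $\theta_*$, which is false. So $j_t=0$ and $\dot j_t<0$, and \eqref{ders} shows that $-\ell_s'(\vartheta_s)\to\infty$ as $s\uparrow t$.

Since $I=0$, the measure $\sigma_s$ is carried by $(\vartheta_s,2\pi-\vartheta_s)$. There $u=(\varphi-\vartheta_s)/2$ lies in $(0,\pi-\vartheta_s)$, and $\cot u\ge1$ for $u\le\pi/4$. Hence, as $s\uparrow t$,
\begin{equation}\label{blow}
-\ell_s''(\vartheta_s)=\int\frac{\cos u}{2\sin^3u}\,d\sigma_s(\varphi)\ge\int\frac{d\sigma_s(\varphi)}{2\sin^2u}-O(1)=-\ell_s'(\vartheta_s)-O(1)\longrightarrow\infty .
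\end{equation}
Differentiating \eqref{newton} twice in $\zeta$ gives $\partial_s(j\dot k-\dot jk)=\Phi''(\vartheta_s)j^3$. If $k_t$ were $0$, we would have $j\dot k-\dot jk=O((t-s)^4)$. Then $G_s''(\vartheta_s)$ would stay bounded by \eqref{ders}, contradicting \eqref{blow}. Thus $k_t\ne0$, and \eqref{param} yields
\[
\lim_{\theta\to\theta_*}\frac{(G_t(\theta)-G_t(\theta_*))^2}{\theta-\theta_*}=\frac{2(\dot j_t)^2}{k_t}\in\mathbb R\setminus\{0\}.
\]
By continuity, this also holds along the real axis. Since $G_t$ is real to the left of $\theta_*$, the limit is negative. Therefore $\rho_t(\theta)\sim C(\theta-\theta_*)^{1/2}$ to the right of $\theta_*$, with $C>0$.
\end{proof}

\begin{rem}
For equal ranks, the time $T$ in Theorem \ref{T5} is optimal. Indeed, by Theorem \ref{T2}, the stated behavior at $0$ fails for $P=Q$ at every $t\le T$. We do not claim that $T$ is optimal for all pairs of ranks.
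\end{rem}

\end{document}
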